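# Many surrogates, few labels lost: High-dimensional safe semi-supervised learning via Hamiltonian thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased semi-supervised learning (DeSSL) estimates the risk with less variance than the labelled data alone, provided that its coefficient is set by an oracle. We study how closely this variance can be approached without the oracle, in finite samples and with $d$ surrogates, by an estimator that keeps the guarantees of supervised learning on all but $m$ of its $n_l$ labels. For surrogates of leverage $O(d)$ and enough unlabelled data, we show that the minimax excess variance, relative to the supervised variance, is of order
$$\frac d{n_l}+\exp\Big(-\Theta\Big(\frac{m^2}{d\,n_l}\Big)\Big).$$
An excess $\varepsilon$ thus costs of order $\sqrt{d\,n_l\log(1/\varepsilon)}$ labels, and any $d=o(n_l)$ can be handled with a vanishing fraction of them. Our estimator thins the labelled set along a Hamiltonian dynamics. Its mean version inherits every convex guarantee of the supervised risk estimate. Its median version inherits every uniform deviation bound, with the failure probability multiplied by 2, and this factor is optimal.

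## 1 Introduction

Semi-supervised learning (SSL) is useful when labels are scarce, which is also when its benefit is hardest to check empirically. Schmutz, Humbert and Mattei (2023) therefore ask that an SSL method be *safe*: its guarantees should be comparable to those of the *complete case*, which ignores the unlabelled data. Their main theorem shows that DeSSL, at the best value of its coefficient $\lambda$, has at most the variance of the complete case.

This leaves two difficulties. First, the best $\lambda$ is unknown and changes with the model parameter. Estimating it can make matters worse (Mani et al., 2025), and with $d$ surrogates there are $d$ coefficients to estimate.

Second, learning theory relies on tail bounds and uniform deviations, which variance does not control. As a toy example, take a binary loss and a positively correlated binary surrogate, with all four outcomes possible. Even at the best $\lambda$, DeSSL reports a negative error rate with positive probability. The complete case never does, so its deviation bounds do not all transfer to DeSSL.

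We address both difficulties, with bounds that are non-asymptotic and sharp in the number of surrogates.

### 1.1 Contributions

- We introduce Hamiltonian SSL (HaSSL), which has no coefficient to tune. For every data distribution, it inherits the convex guarantees and the tail bounds of the complete case with $n_l-m$ labels (Theorem 3.1).
- We prove a finite-sample oracle inequality for its variance, assuming only a second moment for the loss. The bound remains informative up to $d$ proportional to $n_l$ (Theorem 3.3).
- We prove a matching lower bound over all safe estimators (Theorem 3.4). We also show that dimension is costly even for sub-Gaussian surrogates, and that the factor 2 in the tail bounds cannot be lowered (Propositions 3.5 and 3.6).

## 2 Semi-supervised learning

Let $(x_i,y_i)_{i\le n}$ be i.i.d., and let $\mathcal R(\theta)=\mathbb E[L(\theta;x,y)]$, $\theta\in\Theta$, be the risk. Labels are observed on a set $\mathcal L$ of size $\ell=n_l$ and missing on its complement $\mathcal U$, of size $n_u\ge1$.

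We assume that labels are missing completely at random (MCAR), and we condition on $\ell$. Thus $\mathcal L$ is a uniform $\ell$-subset of $\{1,\dots,n\}$, independent of the data. We write $\bar f_S$ for the average of $(f_i)$ over a set $S$, and $\bar f$ for the average over all $n$ points. The letters $c,C$ denote positive universal constants that may change from line to line. Suprema and unions over $\Theta$ are assumed measurable.

### 2.1 Complete case

The complete case uses $\hat{\mathcal R}_{CC}(\theta)=\ell^{-1}\sum_{i\in\mathcal L}L(\theta;x_i,y_i)$. At a given $\theta$, its variance is $V_{CC}=\sigma^2/\ell$, where $\sigma^2=\mathbb V(L(\theta;x,y))$. We denote by $\hat{\mathcal R}_{CC,k}$ the empirical risk of $k$ i.i.d. labelled points.

### 2.2 Incorporating unlabelled data

Let $H(x)\in\mathbb R^d$ be a vector of surrogates. It may collect entropy and consistency terms, their gradients at a reference parameter, or a pretrained representation. For $\lambda\in\mathbb R^d$, the DeSSL estimator is
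$$\hat{\mathcal R}_{DeSSL}(\theta)=\hat{\mathcal R}_{CC}(\theta)+\langle\lambda,\bar H_{\mathcal U}-\bar H_{\mathcal L}\rangle .$$
Theorem 3.1 of Schmutz et al. (2023), applied to the best linear combination of the surrogates, gives
$$\min_\lambda\mathbb V(\hat{\mathcal R}_{DeSSL}(\theta))=V_{opt}:=\Big(1-\frac{n_u}n\rho^2\Big)V_{CC},\tag{1}$$
where $\rho$ is the multiple correlation of $L(\theta;x,y)$ with $H(x)$. Their statement is the case $d=1$, $H=H(\theta;\cdot)$.

### 2.3 Safe semi-supervised learning

DeSSL belongs to the augmented estimators of Robins et al. (1994). PPI++ (Angelopoulos et al., 2023) estimates $\lambda$ and attains (1) asymptotically. Ji et al. (2025) and van der Laan and van der Laan (2026) obtain further asymptotic gains by recalibrating the surrogate. Calibration weighting (Deville and Särndal, 1992; Lee and Kim, 2026) instead reweights the labelled points.

The closest finite-sample results concern bias and variance. For Gaussian data, estimating $d$ coefficients inflates the variance by a factor $1+O(d/\ell)$ (Lavenberg and Welch, 1981). Mani et al. (2025) compute the variance of cross-fitted PPI++ with one surrogate under fourth moments, and show that it can exceed $V_{CC}$. Abadie et al. (2025) give unbiased leave-one-out adjustments with exact variance formulas. These results do not compare the whole error distribution with that of the complete case. We formalise such a comparison as follows.

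**Definition 2.1.** Let $k=\ell-m$, and let $T=(T(\theta))_{\theta\in\Theta}$ be a possibly randomised estimator.

- $T$ is *convex-safe at cost $m$* if, for every data distribution and every convex $\Phi:\mathbb R^\Theta\to(-\infty,\infty]$, we have $\mathbb E\Phi(T)\le\mathbb E\Phi(\hat{\mathcal R}_{CC,k})$ whenever both sides are defined.
- $T$ is *tail-safe at cost $m$ with factor $K$* if, for every data distribution and every family of intervals $(I_\theta)$,
$$\mathbb P\big(\exists\theta:T(\theta)\notin I_\theta\big)\le K\,\mathbb P\big(\exists\theta:\hat{\mathcal R}_{CC,k}(\theta)\notin I_\theta\big).$$

Convex safety implies unbiasedness and transfers bounds on moments, exponential moments and expected suprema. Tail safety transfers high-probability bounds, including those for heavy-tailed losses. In the toy example, DeSSL has neither property at any cost $m<\ell$.

## 3 HaSSL: Hamiltonian semi-supervised learning

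Fix $2\le m\le\ell/2$ and $k=\ell-m$. We remove $m$ labelled points one at a time, guided by an auxiliary momentum. The construction has three ingredients.

**Whitening.** Centre and whiten the surrogates over all $n$ inputs. This gives vectors $h_i$ with
$$\sum_ih_i=0,\qquad\frac1{n-1}\sum_ih_ih_i^\top=I_d .$$
Put $\kappa=\max_i\|h_i\|$, with $\kappa=\infty$ if the sample covariance is singular.

**Step size.** For $k<j\le\ell$, let $b_j=\frac{n(j-1)}{j(n-j+1)}$ and define polynomials in $\gamma$ by
$$\alpha_k=1,\quad\omega_k=0,\qquad\alpha_j=\alpha_{j-1}-\gamma b_j\omega_{j-1},\qquad\omega_j=\omega_{j-1}+\alpha_j/j.\tag{2}$$
We take for $\gamma$ the smallest positive root of $\alpha_\ell$. It exists by Lemma A.1 and depends only on $(n,\ell,m)$.

**Truncation.** Fix once and for all a smooth even function $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-\frac1{16},\frac1{16}]$ and to 0 outside $[-\frac18,\frac18]$, with $|\chi'|\le32$. For $v\in\mathbb R^d$, put $z_i=\langle v,h_i\rangle$ and
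$$G_i(v)=\chi(z_i)h_i,\qquad\varphi_i(v)=z_i\chi(z_i)-\gamma\|h_i\|^2\chi'(z_i).$$

If $\gamma\kappa^2>1/256$, let $S_k$ be a uniform $k$-subset of $\mathcal L$. Otherwise $|\varphi_i|\le1/4$. In that case, set $S_\ell=\mathcal L$, draw $v_\ell\sim\mathcal N(0,\gamma I_d)$, and repeat the following for $j=\ell,\dots,k+1$.

1. Obtain $S_{j-1}$ by removing one point of $S_j$, choosing $i$ with probability $\big(1+\varphi_i(v_j)-\bar\varphi_{S_j}(v_j)\big)/j$.
2. Obtain $v_{j-1}$ by following, from $v_j$ and for an independent $\mathrm{Exp}(1)$ time, the flow
$$\dot v=W_j(v):=\gamma b_j\big(\bar G_{S_{j-1}}(v)-\bar G(v)\big).$$

Let $\hat{\mathcal R}_{S_k}$ be the empirical risk on $S_k$. The two HaSSL estimators are its conditional mean and its lower conditional median given the observed data:
$$\hat{\mathcal R}_{Ha}(\theta)=\mathbb E[\hat{\mathcal R}_{S_k}(\theta)\mid\text{data}],\qquad\tilde{\mathcal R}_{Ha}(\theta)=\operatorname{med}[\hat{\mathcal R}_{S_k}(\theta)\mid\text{data}].$$
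The first is a weighted empirical risk with weights $\mathbb P(i\in S_k\mid\text{data})/k$. These weights are nonnegative, sum to one, and do not depend on the labels or on $L$. In particular, a convex loss gives a convex objective.

### 3.1 Why should thinning help?

When $\bar h_{S_j}$ points in some direction, the momentum grows in that direction, and points lying that way become more likely to be removed. The pair $(\bar h_{S_j},v_j)$ therefore behaves like a harmonic oscillator. Our choice of $\gamma$ makes $m$ steps last a quarter of a period. By then the initial imbalance of the labelled set has been exchanged for the initial momentum, which is artificial noise and can be averaged out. All $d$ coordinates oscillate together, which avoids the exponentially many cells of a stratification.

The auxiliary momentum comes from Hamiltonian Monte Carlo (Duane et al., 1987) and lifted chains (Diaconis et al., 2000). Barboni et al. (2026) couple a continuous momentum to a discrete state in order to sample a fixed law. Averaging over subsamples is the Rao–Blackwell device, used in surveys by Sanguiao Sande and Zhang (2020). Mean and median aggregation are known as subagging and bragging (Bühlmann, 2003). What is specific to our dynamics is that it removes the imbalance by deletions alone, while the retained set stays exactly uniform.

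**Theorem 3.1.** *Under MCAR, for every data distribution and every $H$, the set $S_k$ is a uniform $k$-subset of $\{1,\dots,n\}$, independent of $(x_i,y_i)_{i\le n}$. Consequently, at cost $m$, $\hat{\mathcal R}_{Ha}$ is convex-safe and $\tilde{\mathcal R}_{Ha}$ is tail-safe with factor 2.*

The proof is in Appendix A. Both properties persist for the mean and median of $Q$ independent runs, for any $Q\ge1$. For the mean, using $Q$ runs adds at most $\sigma^2/(kQ)$ to the variance.

### 3.2 How accurate is the HaSSL risk estimate?

**Assumption 3.2.** The covariance $\Sigma$ of $H(x)$ is invertible, $\|\Sigma^{-1/2}(H(x)-\mathbb EH(x))\|\le B$ almost surely, and $n\ge128B^2\log\ell$.

We call $B^2$ the leverage. It is at least $d$, with equality for independent signs and for the indicators of $d$ out of $d+1$ equiprobable clusters. The last condition concerns the total sample size, including unlabelled points. The algorithm does not use $B$ or $\Sigma$.

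**Theorem 3.3.** *Under MCAR and Assumption 3.2, let*
$$\Delta(B)=\frac{B^2}\ell+\exp\Big(-\frac{c\,m^2}{\ell B^2}\Big).$$
*For every $\theta$ at which the loss has finite variance,*
$$\mathbb V(\hat{\mathcal R}_{Ha}(\theta))\le\Big(1-\frac{n_u}n\rho^2+C\Delta(B)\Big)V_{CC},\tag{3}$$
$$\mathbb E\big(\tilde{\mathcal R}_{Ha}(\theta)-\hat{\mathcal R}_{Ha}(\theta)\big)^2\le C\big(\Delta(B)+m/\ell\big)^{2/3}V_{CC}.\tag{4}$$

The proof is in Appendix B, where Proposition B.1 gives a version conditional on the sample that does not need Assumption 3.2.

A single set of weights thus approaches (1) at every $\theta$, although the oracle coefficient changes with $\theta$. If $B^2=o(\ell)$ and $B\sqrt\ell\ll m\ll\ell$, both remainders vanish. Since the weights do not depend on $L$, (3) also applies to every linear combination of losses or of their partial derivatives. It therefore bounds the covariance of the gradient estimate in the matrix order.

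### 3.3 Could a safe estimator do better?

Both terms of $\Delta(B)$ are necessary.

**Theorem 3.4.** *Let $B\ge1$, $n_u\ge\ell\ge128B^2$ and $0\le m\le\ell/16$. Take $x,y\in\{0,1\}$, $L=y$ and $H=x$. For every estimator $T$ that is convex-safe at cost $m$, there is a distribution of leverage $B^2$ under which*
$$\mathbb V(T)\ge V_{opt}+c\Big[\frac{B^2}\ell+\exp\Big(-\frac{C\,m^2}{\ell B^2}\Big)\Big]V_{CC}.$$
*If $T$ is tail-safe at cost $m$ with any finite factor, there is such a distribution under which its mean squared distance to the oracle DeSSL estimator is at least $c\exp(-Cm^2/(\ell B^2))V_{CC}$. Both statements also hold for $d+1$ equiprobable clusters, with $B^2=d$.*

Suppose that $B^2=d$, that the sample size conditions of both theorems hold, and that $Cd/\ell\le\varepsilon\le c$. Then the least cost at which a convex-safe estimator can guarantee the variance $V_{opt}+\varepsilon V_{CC}$ is
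$$m\asymp\sqrt{d\,\ell\log(1/\varepsilon)}.$$

The examples of Theorem 3.4 involve rare clusters. Up to a logarithm, dimension is as costly without them.

**Proposition 3.5.** *Take $x,y\in\{-1,1\}^d$, $H=x$ and $L(\theta;x,y)=y_\theta$ for $\theta\in\{1,\dots,d\}$. Let $T$ be convex-safe at cost $1\le m\le\ell/2$. When $y=x$ is uniform,*
$$\mathbb E\|T-\hat{\mathcal R}_{CC}\|^2\le C\Big(\frac m\ell+\frac{m^2\log(e\ell/m)}{d\,\ell}\Big)\mathbb E\|\hat{\mathcal R}_{CC}-\mathcal R\|^2 .$$

When the bracket is small, no convex-safe estimator improves appreciably on the complete case, even though the surrogates are perfect.

**Proposition 3.6.** *Take $x\in\{0,1\}$, $y\in\mathbb R$ and $L=y$. Let $\ell\to\infty$ with $m/\ell\to0$ and $\ell/n\to0$. Suppose that $\sqrt\ell\,(T-\frac12)\to0$ in probability when $y=x\sim\mathcal B(\frac12)$, as holds for the oracle DeSSL estimator. If $T$ is tail-safe at cost $m$ with a fixed factor $K$, then $K\ge2$.*

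These three results are proved in Appendix C.

### 3.4 Scoring rules and generalisation bounds

The generalisation bound of Schmutz et al. (2023) has a complexity term and a constant that depend on $\lambda$ and $H$. Theorem 3.1 removes this dependence.

**Corollary 3.7.** *Assume MCAR.*

*(i) Let $L\in[0,1]$, and let $\mathfrak R_k=\mathbb E\sup_\theta k^{-1}\sum_{i\le k}\varepsilon_iL(\theta;x_i,y_i)$ be the supervised Rademacher complexity. With probability at least $1-\delta$, for all $\theta$,*
$$\mathcal R(\theta)\le\hat{\mathcal R}_{Ha}(\theta)+2\mathfrak R_k+\sqrt{\log(1/\delta)/(2k)}.$$

*(ii) Train any supervised algorithm on $S_k$, presented in random order, and average its predictions over the thinning. For every nonnegative loss that is convex in the prediction, such as cross-entropy or the Brier score, the expected risk is at most that of the same algorithm trained on $k$ i.i.d. labelled points.*

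See Appendix A for the proof.

## 4 Conclusion

We determined, up to universal constants, the trade-off between the labels given up for safety and the distance to the oracle variance of DeSSL. Some labels must be given up: for the finite problems of Lemma C.1, the complete case is the only safe estimator at cost zero.

Our constants are large, exact safety assumes that the flow is integrated exactly, and we have not evaluated the method empirically. Sharp constants, a practical discretisation and labelling mechanisms other than MCAR remain open.

## References

- Abadie, Ghadiri, Jadbabaie and JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
- Angelopoulos, Duchi and Zrnic (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Barboni, Grazzi and Zanella (2026). Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961.
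- Bühlmann (2003). Bagging, subagging and bragging for improving some prediction algorithms. In *Recent Advances and Trends in Nonparametric Statistics*.
- Deville and Särndal (1992). Calibration estimators in survey sampling. *JASA*.
- Diaconis, Holmes and Neal (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*
- Duane, Kennedy, Pendleton and Roweth (1987). Hybrid Monte Carlo. *Phys. Lett. B*.
- Ji, Lei and Zrnic (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
- Klein and Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*
- Lavenberg and Welch (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science*.
- Lee and Kim (2026). MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.
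- Mani, Xu, Lipton and Oberst (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
- Robins, Rotnitzky and Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Sanguiao Sande and Zhang (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.
- Schmutz, Humbert and Mattei (2023). Don't fear the unlabelled: Safe semi-supervised learning via debiasing. *ICLR*. arXiv:2203.07512.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- van der Laan and van der Laan (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

## A Proof of Theorem 3.1 and Corollary 3.7

**Lemma A.1.** *The polynomial $\alpha_\ell$ has a smallest positive root $\gamma$. At this root,*
$$1=\alpha_k\ge\dots\ge\alpha_\ell=0,\qquad0\le\omega_j\le\frac mk,\qquad\gamma m^2\le\frac{7\ell(n-k)}n\le7\ell .$$

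*Proof.* At $\gamma=0$, all $\alpha_j$ equal 1. Consider any $\gamma\ge0$ at which they are all positive. Then $\omega_j$ increases and $\alpha_j$ does not increase with $j$.

Put $t=\lfloor m/2\rfloor$ and $b=\min_jb_j\ge\frac{2n}{3(n-k)}$. We have $\omega_{k+t}\ge t\alpha_{k+t}/\ell$, so
$$0<\alpha_\ell\le\alpha_{k+t}\big(1-\gamma b\,t(m-t)/\ell\big).$$
Since $t(m-t)\ge2m^2/9$, this forces $\gamma m^2<\frac{27}4\ell(n-k)/n$.

Hence there is a first $\gamma>0$ at which $\min_j\alpha_j=0$, and it satisfies the stated bound. At this value, $\omega_j\ge1/(k+1)$ for $j>k$, so $1=\alpha_{k+1}>\dots>\alpha_\ell$. The vanishing term is therefore $\alpha_\ell$. The bound on $\omega_j$ follows from (2). ∎

**Proof of Theorem 3.1.** Condition on $(x_i,y_i)_{i\le n}$. If $\gamma\kappa^2>1/256$, then $S_k$ is clearly uniform. Otherwise, let $q$ be the density of $\mathcal N(0,\gamma I_d)$. Differentiation gives the Stein identity
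$$\gamma\operatorname{div}(qG_i)=-q\varphi_i.\tag{5}$$
We prove by downward induction on $j$ that
$$S_j\text{ is a uniform }j\text{-subset},\quad v_j\sim q,\quad\text{and they are independent.}\tag{6}$$

This holds for $j=\ell$. Assume it for $j$. For $|A|=j-1$ and $i\notin A$, the joint density of $S_{j-1}=A$, the removed point $i$, and $v_j=v$ is
$$\binom nj^{-1}\frac{q(v)}j\,p_i,\qquad p_i=1+\frac{j-1}j\big(\varphi_i(v)-\bar\varphi_A(v)\big)\in\big[\tfrac12,\tfrac32\big].\tag{7}$$
We have $\sum_{i\notin A}(\varphi_i-\bar\varphi_A)=-n(\bar\varphi_A-\bar\varphi)$. Summing (7) over $i$ and using (5), the density of $(S_{j-1},v_j)$ is
$$\binom n{j-1}^{-1}q\,\big(1-b_j(\bar\varphi_A-\bar\varphi)\big)=\binom n{j-1}^{-1}\big(q+\operatorname{div}(qW_j)\big).$$

Fix $A$. The field $W_j$ is smooth, bounded and Lipschitz, so it has a global flow $\Psi_t$. For a smooth compactly supported $f$, let $F(t)=\int(f\circ\Psi_t)\,q$. Since $\partial_t(f\circ\Psi_t)=\langle W_j,\nabla(f\circ\Psi_t)\rangle$, integration by parts gives $F'(t)=-\int(f\circ\Psi_t)\operatorname{div}(qW_j)$. Therefore
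$$\binom n{j-1}\mathbb E\big[f(v_{j-1})\mathbf 1_{S_{j-1}=A}\big]=\int_0^\infty e^{-t}\big(F(t)-F'(t)\big)dt=F(0)=\int fq .$$
This proves (6) for $j-1$.

Thus $S_k$ is uniform and independent of the sample, and $\hat{\mathcal R}_{S_k}$ has the law of $\hat{\mathcal R}_{CC,k}$. Given the data, $\hat{\mathcal R}_{S_k}$ takes finitely many values, so Jensen's inequality gives convex safety.

For tail safety we argue as in Lévy's inequality. If $\tilde{\mathcal R}_{Ha}(\theta)\notin I_\theta$ for some $\theta$, then $\hat{\mathcal R}_{S_k}(\theta)\notin I_\theta$ for this same $\theta$ with conditional probability at least $1/2$. Taking expectations gives the factor 2. Both arguments also apply to a run chosen uniformly among $Q$ runs. ∎

**Proof of Corollary 3.7.** For $t>0$, the functional $\Phi(T)=\exp(t\sup_\theta(\mathcal R(\theta)-T(\theta)))$ is convex. Symmetrisation and the bounded differences inequality give $\mathbb E\Phi(\hat{\mathcal R}_{CC,k})\le\exp(2t\mathfrak R_k+t^2/(8k))$. Convex safety and Markov's inequality, optimised in $t$, give (i). Part (ii) is Jensen's inequality, since the training sample is exactly i.i.d. ∎

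## B Proof of Theorem 3.3

Until Section B.5, we condition on $(x_i,y_i)_{i\le n}$, and $\|\cdot\|_2$ is the $L^2$ norm over the remaining randomness. For a centred $f\in\mathbb R^n$, put
$$s_f^2=\frac1{n-1}\sum_if_i^2,\qquad\beta(f)=\frac1{n-1}\sum_if_ih_i .$$
Write $\operatorname{cov}_S(f,g)=\overline{fg}_S-\bar f_S\bar g_S$. For a uniform $j$-subset $S$, a centred $f$ and any $g$, the standard formulas for sampling without replacement are
$$\mathbb E(\bar g_S-\bar g)^2=\Big(\frac1j-\frac1n\Big)s^2_{g-\bar g},\qquad\mathbb E\operatorname{cov}_S(f,g)=\frac{j-1}j\cdot\frac{\sum_if_ig_i}{n-1}.\tag{8}$$

Fix $\theta$ and write $L_i=L(\theta;x_i,y_i)$. Let $L_i-\bar L=u_i+e_i$ be the least-squares decomposition into fit and residual on the centred surrogates, and let $s=s_{L-\bar L}$. When $\kappa<\infty$, we have $u_i=\langle\beta,h_i\rangle$ with $\beta=\beta(L-\bar L)$, $\beta(e)=0$ and $s^2=\|\beta\|^2+s_e^2$. We abbreviate the two estimators at $\theta$ as $\hat R$ and $\tilde R$.

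**Proposition B.1.** *For every sample,*
$$\mathbb E(\hat R-\bar L)^2\le\Big(\frac1\ell-\frac1n\Big)s_e^2+\frac{Cs^2}\ell\min\{1,\Delta(\kappa)\},$$
$$\mathbb E(\tilde R-\hat R)^2\le\frac{Cs^2}\ell\min\{1,\Delta(\kappa)+m/\ell\}^{2/3}.$$

By Theorem 3.1 and (8), both left-hand sides are at most $s^2/k$. For the second, we use that a median lies within one standard deviation of the mean. The proposition therefore holds whenever $\Delta(\kappa)$ is bounded below by a constant. This covers the case $\gamma\kappa^2>1/256$, by Lemma A.1, and the case $m^2<\ell$, because $\kappa^2\ge(n-1)/n$.

From now on, assume $\gamma\kappa^2\le1/256$ and $m^2\ge\ell$. Put
$$\delta=2\exp\big(-1/(512\gamma\kappa^2)\big),\qquad\epsilon=\kappa/\sqrt\ell+\sqrt\delta .$$
For $v\sim q$ we have $\mathbb P(|z_i|>1/16)\le\delta$. Lemma A.1 gives $\epsilon^2+\sqrt\delta\le C\Delta(\kappa)$.

### B.1 A covariance estimate

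**Lemma B.2.** *Let $S$ be a uniform $j$-subset, $1\le j\le n$, independent of $v\sim q$. For every centred $f$,*
$$\Big\|\operatorname{cov}_S(f,\varphi(v))-\frac{j-1}j\langle\beta(f),v\rangle\Big\|_2\le C\sqrt\gamma\,s_f\Big(\frac\kappa{\sqrt j}+\sqrt\delta\Big).$$

*Proof.* As a function of $z_i$, $\varphi_i$ is odd and $C$-Lipschitz. Hence $\mathbb E\varphi_i^2\le C\gamma\kappa^2$. By (8) and independence, both $\overline{f\varphi}_S-\overline{f\varphi}$ and $\bar f_S\bar\varphi_S$ have second moment at most $C\gamma\kappa^2s_f^2/j$. The same bound follows for $\operatorname{cov}_S(f,\varphi)$ minus its conditional mean given $v$.

By (8), this conditional mean equals $\frac{j-1}j(\langle\beta(f),v\rangle+P(v))$, where
$$P(v)=\frac1{n-1}\sum_if_i\psi_i(z_i),\qquad\psi_i(z_i)=\varphi_i-z_i .$$
The function $P$ is odd, and $|\psi_i'(z)|\le C\mathbf 1_{|z|>1/16}$. The Gaussian Poincaré inequality $\mathbb V(P)\le\gamma\mathbb E\|\nabla P\|^2$, followed by Bessel's inequality for the whitened vectors, gives
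$$\mathbb EP^2\le\gamma\,\mathbb E\Big\|\frac1{n-1}\sum_if_i\psi_i'(z_i)h_i\Big\|^2\le\frac\gamma{n-1}\sum_if_i^2\,\mathbb E\psi_i'(z_i)^2\le C\gamma\delta s_f^2.\qquad∎$$

### B.2 An almost conserved quantity

Let $f^j=e+\alpha_ju$, so that $s_{f^j}\le s$ and $\beta(f^j)=\alpha_j\beta$. Define
$$Z_j=\bar f^j_{S_j}-\omega_j\langle\beta,v_j\rangle .$$
Then $Z_k=\bar L_{S_k}-\bar L$ and $Z_\ell=\bar e_{\mathcal L}-\omega_\ell\langle\beta,v_\ell\rangle$.

The numbers $a_j=\alpha_{j-1}-\alpha_j=\gamma b_j\omega_{j-1}$, for $k<j\le\ell$, are nonnegative and sum to one. Substituting (2) gives the identity
$$Z_{j-1}-Z_j=M_j+M_j'-\xi_j/j-a_j\zeta_j,$$
where
$$\begin{aligned}
M_j&=\bar f^j_{S_{j-1}}-\bar f^j_{S_j}+\tfrac1{j-1}\operatorname{cov}_{S_j}(f^j,\varphi(v_j)),\\
M_j'&=-\omega_{j-1}\langle\beta,\,v_{j-1}-v_j-W_j(v_{j-1})\rangle,\\
\xi_j&=\tfrac j{j-1}\operatorname{cov}_{S_j}(f^j,\varphi(v_j))-\alpha_j\langle\beta,v_j\rangle,\\
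\zeta_j&=\langle\beta,\,\bar G_{S_{j-1}}(v_{j-1})-\bar G(v_{j-1})\rangle-\bar u_{S_{j-1}}.
\end{aligned}$$

Removing point $i$ changes $\bar f_{S_j}$ by $-(f_i-\bar f_{S_j})/(j-1)$. Hence $M_j$ has mean zero given the history before the removal. Given the history before the flow, the mean of $v_{j-1}-v_j$ is $\int_0^\infty e^{-t}W_j(\Psi_tv_j)\,dt$, which is also the mean of $W_j(v_{j-1})$. Thus $M_\ell,M_\ell',\dots,M_{k+1},M_{k+1}'$ are martingale differences.

Let $M$ be their sum, and let $\Xi=\sum_j(\xi_j/j+a_j\zeta_j)$. Summing over $j$, and then averaging given $\mathcal L$, yields
$$\bar L_{S_k}-\bar L=\bar e_{\mathcal L}-\omega_\ell\langle\beta,v_\ell\rangle+M-\Xi,\qquad\hat R-\bar L=\bar e_{\mathcal L}-\mathbb E[\Xi\mid\mathcal L].\tag{9}$$

By (6) and Lemma B.2, $\|\xi_j\|_2\le C\sqrt\gamma\,s\epsilon$. The variable $\zeta_j$ is the average of $u_i(\chi(z_i)-1)$ over $S_{j-1}$ minus its overall average, evaluated at $v_{j-1}$. So (6) and (8) give $\|\zeta_j\|_2\le s\sqrt{\delta/k}$. Since $m\sqrt\gamma\le\sqrt{7\ell}$, we obtain
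$$\sum_j\frac{\|\xi_j\|_2}j\le\frac{Cs\epsilon}{\sqrt\ell},\qquad\sum_ja_j\|\zeta_j\|_2\le\frac{Cs\sqrt\delta}{\sqrt\ell},\qquad\|\Xi\|_2\le\frac{Cs\epsilon}{\sqrt\ell}.\tag{10}$$

### B.3 The cross term

Applying Cauchy–Schwarz directly to $\mathbb E[\bar e_{\mathcal L}\Xi]$ would leave a relative error of order $\kappa/\sqrt\ell$. We obtain $\kappa^2/\ell$ by running the chain backwards.

Let $U_j=\sum_{i\in S_j}e_i$, and let $\mathcal G_j$ be generated by $(S_t,v_t)_{k\le t\le j}$. Given $S_{j-1}=A$ and $v_j$, the removed point is independent of $\mathcal G_{j-1}$. By (7), its law on $A^c$ is proportional to $p_i$. The conditional mean of its residual is therefore
$$\bar e_{A^c}+\frac{j-1}j\cdot\frac{\operatorname{cov}_{A^c}(e,\varphi(v_j))}{\bar p_{A^c}},\qquad\text{with}\quad\bar e_{A^c}=-\frac{U_{j-1}}{n-j+1}.$$
The law of $(A,v_j)$ has density $\bar p_{A^c}\in[\frac12,\frac32]$ relative to a uniform set and an independent $v\sim q$. As $\beta(e)=0$, Lemma B.2 applied to $A^c$ gives
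$$\mathbb E[U_j\mid\mathcal G_{j-1}]=\frac{n-j}{n-j+1}U_{j-1}+\eta_j,\qquad\|\eta_j\|_2\le C\sqrt\gamma\,s\Big(\frac\kappa{\sqrt{n-j+1}}+\sqrt\delta\Big).$$

Now $\sum_{j=k+1}^\ell(n-j+1)^{-1/2}\le2m/\sqrt{n-k}$, so Lemma A.1 gives
$$\sum_j\|\eta_j\|_2\le Cs(\kappa+\sqrt{\ell\delta})=Cs\epsilon\sqrt\ell .$$
By iteration, $\mathbb E[U_\ell\mid\mathcal G_j]$ is a deterministic multiple of $U_j$ plus a term of norm at most $Cs\epsilon\sqrt\ell$.

The variable $\xi_j$ is $\mathcal G_j$-measurable and odd in $v_j$, so $\mathbb E[U_j\xi_j]=0$ by (6). Since $\bar e_{\mathcal L}=U_\ell/\ell$, it follows that $|\mathbb E[\bar e_{\mathcal L}\xi_j]|\le Cs\epsilon\|\xi_j\|_2/\sqrt\ell$. For the terms $\zeta_j$ we use $\|\bar e_{\mathcal L}\|_2\le s/\sqrt\ell$. With (10), this gives
$$|\mathbb E[\bar e_{\mathcal L}\Xi]|\le Cs^2(\epsilon^2+\sqrt\delta)/\ell .$$
Squaring the second identity in (9) and using (8) and (10) proves the first bound of Proposition B.1.

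### B.4 The median

The removal probabilities are at most $3/(2j)$, so $\mathbb EM_j^2\le\frac32s^2/k^2$.

For a $C^1$ function $F$ with $F(0)=0$ and bounded derivative, integration by parts and Cauchy–Schwarz give $\int_0^\infty e^{-t}F^2\le4\int_0^\infty e^{-t}F'^2$. Apply this to $F(t)=\langle\beta,\Psi_tv_j-v_j\rangle$. Using (6), (8) and the identity $\frac1{j-1}-\frac1n=\frac1{jb_j}$, we get
$$\mathbb EM_j'^2\le9\omega_{j-1}^2\,\mathbb E\langle\beta,W_j(v_{j-1})\rangle^2\le9a_j\gamma\omega_{j-1}s^2/j .$$
By orthogonality, Lemma A.1 and $m^2\ge\ell$,
$$\mathbb EM^2\le\frac{Cs^2}\ell\Big(\frac m\ell+\frac1m\Big)\le\frac{Cs^2m}{\ell^2}.$$

By (9), we may write $\bar L_{S_k}=\hat R+\Gamma+Y$. Here $\Gamma=-\omega_\ell\langle\beta,v_\ell\rangle$ is centred Gaussian, independent of $\mathcal L$, with variance $\nu^2\le Cs^2/\ell$. The remainder $Y=M-\Xi+\mathbb E[\Xi\mid\mathcal L]$ satisfies $\mathbb EY^2\le Cs^2(\epsilon^2+m/\ell)/\ell$.

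Put $\tau^2=\mathbb E[Y^2\mid\mathcal L]$. For $t>0$ and either sign,
$$\mathbb P\big(\pm(\Gamma+Y)\ge2t\mid\mathcal L\big)\le\tfrac12-c\min\{1,t/\nu\}+\tau^2/t^2 .$$
This is less than $1/2$ once $t>C(\tau+\nu^{1/3}\tau^{2/3})$. Hence $|\tilde R-\hat R|\le C(\tau+\nu^{1/3}\tau^{2/3})$, and Jensen's inequality gives
$$\mathbb E(\tilde R-\hat R)^2\le C\big(\mathbb EY^2+\nu^{2/3}(\mathbb EY^2)^{2/3}\big).$$
Together with the bound $s^2/k$, this completes the proof of Proposition B.1. ∎

### B.5 Averaging over the sample

The conditional mean of $\hat R$ given the sample is $\bar L$. Hence $\mathbb V(\hat R)=\sigma^2/n+\mathbb E(\hat R-\bar L)^2$. Comparing the least-squares coefficient with the population one gives $\mathbb Es_e^2\le(1-\rho^2)\sigma^2$. Moreover,
$$\frac{\sigma^2}n+\Big(\frac1\ell-\frac1n\Big)(1-\rho^2)\sigma^2=V_{opt}.$$

It remains to control $\kappa$. It is invariant under invertible affine maps of $H$, so we may assume $\mathbb EH=0$ and $\Sigma=I_d$. Let $\hat\Sigma$ be the sample covariance, and let $\mathcal E=\{\lambda_{\min}(\hat\Sigma)<1/8\}$. Outside $\mathcal E$, we have $\kappa^2\le32B^2$.

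We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): a sum of $N$ independent positive semidefinite $d\times d$ matrices, each of mean $I_d$ and norm at most $R$, has smallest eigenvalue at most $N/2$ with probability at most $de^{-N/(8R)}$.

Fix $i\ne i'$, and form $N=\lfloor n/2\rfloor-1\ge(n-1)/4$ disjoint pairs $(a,b)$ among the other indices. Then
$$(n-1)\hat\Sigma\succeq\sum_{(a,b)}\tfrac12(H_a-H_b)(H_a-H_b)^\top,$$
and each summand has mean $I_d$ and norm at most $2B^2$. So $\mathcal E$ is contained in an event independent of points $i,i'$, whose probability is at most $de^{-n/(128B^2)}\le B^2/\ell$.

Since $s^2$ is the average of $(L_i-L_{i'})^2/2$ over pairs, we get $\mathbb E[s^2\mathbf 1_{\mathcal E}]\le\sigma^2\min\{1,B^2/\ell\}$. Averaging Proposition B.1 separately on $\mathcal E$ and on its complement proves (3) and (4). ∎

## C Proofs of the lower bounds

The positions of the labelled points carry no information and can be treated as part of the estimator's randomisation. We therefore fix $\mathcal L$.

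**Lemma C.1.** *Let $x$ and $y$ range over finite sets, and let the loss be a scalar function of $y$. Suppose that $T$ is convex-safe, or tail-safe with a finite factor, at cost $m$. Given any data set, $T$ lies almost surely between the mean of the $k$ smallest and the mean of the $k$ largest labelled losses.*

*Proof.* Fix a data set. Let $\tau$ be its $k$-th largest labelled loss and $t$ the mean of the $k$ largest. Then $A:=\sum_{i\in\mathcal L}(L_i-\tau)_+=k(t-\tau)$.

Let $x$ be uniform and independent of $y$, and give $y$ probability proportional to $\eta^{(L(y)-\tau)_+}$. As $\eta\to0$, the fixed data set has probability at least a constant times $\eta^A$. Every $k$-sample of mean loss greater than $t$ has $\sum(L_i-\tau)_+>A$, and there are finitely many such samples. Hence $\mathbb P(\hat{\mathcal R}_{CC,k}>t)=o(\eta^A)$.

Apply safety with $\Phi=(\cdot-t)_+$, or with the interval $(-\infty,t]$. In both cases, $T\le t$ almost surely given the data set. The other bound is symmetric. ∎

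### C.1 Proof of Theorem 3.4

Let $x\sim\mathcal B(p)$ with $p=1/(1+B^2)$. The leverage is $B^2$, and $\ell p\ge64$. Given $x$, let $y\sim\mathcal B(\mu x)$. Then
$$V_{opt}=\frac{p\mu(1-\mu)}\ell+\frac{\mu^2p(1-p)}n,\qquad V_{CC}\le\frac p\ell .$$
Let $N$ and $N'$ count the labelled and unlabelled points with $x=1$, and put
$$D=\bar x-\frac N\ell=\frac{n_u}n\Big(\frac{N'}{n_u}-\frac N\ell\Big).$$

We use the reverse Chernoff bound of Klein and Young (2015). If $X\sim\mathrm{Bin}(a,p)$, $0<p,\epsilon\le1/2$ and $\epsilon^2ap\ge3$, then each of the events $X\le(1-\epsilon)ap$ and $X\ge(1+\epsilon)ap$ has probability at least $e^{-9\epsilon^2ap}$.

For $0\le t\le\ell/16$, define
$$\mathcal E_t=\{N'\ge n_up,\ N\le\ell p-2\sqrt{\ell p}-4pt\}.$$
The reverse Chernoff bound, independence and $n_u/n\ge1/2$ give
$$\mathbb P(\mathcal E_t)\ge c\,e^{-288pt^2/\ell},\qquad D\ge\sqrt{p/\ell}+2pt/\ell\quad\text{on }\mathcal E_t.\tag{11}$$

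Let $T$ be convex-safe, hence unbiased with finite variance. The function $g_\mu=\mathbb E_\mu[T\mid x_1,\dots,x_n]$ is a polynomial in $\mu$ and does not depend on $p$. Its mean is $\mu p$ for every $p$, so completeness of the binomial family gives $\mathbb E[g_\mu\mid\bar x]=\mu\bar x$. With $w_\mu=g_\mu-\mu\bar x$, it follows that
$$\mathbb V(T)=\frac{\mu^2p(1-p)}n+\mathbb Ew_\mu^2+\mathbb E\,\mathbb V(T\mid x_1,\dots,x_n).\tag{12}$$

**The exponential term.** Take $\mu=1$, so that the oracle DeSSL estimator is $\bar x$. Lemma C.1 gives $T\le N/k$. On $\mathcal E_m$, we have $N/k-N/\ell\le2pm/\ell$, so (11) gives $\bar x-T\ge\sqrt{p/\ell}$. Hence $w_1\le-\sqrt{p/\ell}$ on $\mathcal E_m$, and (12) yields
$$\mathbb V(T)-V_{opt}\ge c\,e^{-288m^2/(\ell B^2)}V_{CC}.$$
The inequality $\bar x-T\ge\sqrt{p/\ell}$ on $\mathcal E_m$ used only Lemma C.1. It therefore also proves the statement for tail-safe estimators.

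**The term $B^2/\ell$.** Let $\mu\in[\frac14,\frac34]$, and let a dot denote differentiation in $\mu$. When $N\ge1$, the Cramér–Rao inequality gives $\mathbb V(T\mid x_1,\dots,x_n)\ge\mu(1-\mu)\dot g_\mu^2/N$. When $N=0$, we have $\dot g_\mu=0$. Since $\mathbb E\dot g_\mu=p$ and $\mathbb EN=\ell p$,
$$\mathbb E\Big[\frac{\dot g_\mu^2}N;N\ge1\Big]=\frac p\ell+\mathbb E\Big[\frac{(\dot g_\mu-N/\ell)^2}N;N\ge1\Big].$$
As $\dot g_\mu-N/\ell=\dot w_\mu+D$, equation (12) gives
$$\mathbb V(T)-V_{opt}\ge\frac3{16}\,\mathbb E\,\frac{w_\mu^2+(\dot w_\mu+D)^2}{N+1}.$$

Fix a smooth probability density $\psi$ supported in $(\frac14,\frac34)$. Integration by parts gives $D=\int\psi\,(\dot w_\mu+D)\,d\mu+\int\dot\psi\,w_\mu\,d\mu$. By Cauchy–Schwarz,
$$D^2\le C\int_{1/4}^{3/4}\big(w_\mu^2+(\dot w_\mu+D)^2\big)d\mu .$$
Consequently, for some $\mu$,
$$\mathbb V(T)-V_{opt}\ge c\,\mathbb E\frac{D^2}{N+1}\ge\frac c{\ell^2}\ge c\,\frac{B^2}\ell V_{CC},$$
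where the middle inequality uses (11) with $t=0$. Taking the worse of the two distributions proves the bound.

For $d+1$ clusters, send $x=1$ to the first cluster and $x=0$ to a uniformly chosen other one. A safe estimator for the cluster problem then gives a safe randomised estimator for the binary problem. At $p=1/(d+1)$ the clusters are equiprobable, and the oracle estimator is unchanged. ∎

### C.2 Proof of Proposition 3.5

For each rational vector $a$, the estimator $\langle a,T\rangle$ is convex-safe for the loss $\langle a,y\rangle$. By Lemma C.1, $T$ lies almost surely in the convex hull of the vectors $\bar y_{\mathcal L\setminus F}$, for $F\subset\mathcal L$ with $|F|=m$.

Put $Y_F=\sum_{i\in F}y_i$. We have $\bar y_{\mathcal L\setminus F}-\bar y_{\mathcal L}=(m\bar y_{\mathcal L}-Y_F)/k$, and $m\bar y_{\mathcal L}$ is the average of the $Y_F$. Hence $\|T-\bar y_{\mathcal L}\|\le2\max_F\|Y_F\|/k$.

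The coordinates of $Y_F$ are independent sums of $m$ signs, so $\mathbb E\exp(\|Y_F\|^2/(4m))\le2^{d/2}$. Jensen's inequality gives
$$\mathbb E\max_F\|Y_F\|^2\le4m\Big(\log\binom\ell m+\frac d2\log2\Big)\le Cm\big(m\log(e\ell/m)+d\big).$$
The result follows from $k\ge\ell/2$ and $\mathbb E\|\bar y_{\mathcal L}\|^2=d/\ell$. ∎

### C.3 Proof of Proposition 3.6

Fix $b,z>0$ and put $t=\frac12-z/\sqrt\ell$. Starting from $y=x\sim\mathcal B(\frac12)$, replace each label independently by $-\ell$ with probability $b/\ell$.

Conditionally on no observed label being replaced, the observed data have their original law. Thus $\liminf\mathbb P(T>t)\ge e^{-b}$.

A $k$-sample containing a replaced label has negative mean. By the central limit theorem,
$$\mathbb P(\hat{\mathcal R}_{CC,k}>t)\to e^{-b}\,\mathbb P(\mathcal N(0,1)\le2z).$$
Hence $K\ge1/\mathbb P(\mathcal N(0,1)\le2z)$, and letting $z\to0$ gives $K\ge2$.

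For large $\ell$, the interval $(-\infty,t]$ contains the true risk, and $b$ is arbitrary. The factor 2 is therefore needed even for deviation bounds with small failure probability. ∎
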